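# Which Oscillators Admit n:m Phase-Locking? A Lie Bracket Criterion for Weakly Forced Analytic Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ratios $n{:}m$ at which an oscillator can be phase-locked by some weak periodic input. The oscillator is an exponentially stable limit cycle of a real-analytic vector field $F$ in any dimension, and a scalar input of amplitude $\varepsilon$ acts through a fixed analytic field $G$. For a generic waveform, the $n{:}m$ Arnold tongue has width of exact order $\varepsilon^{N_m}$. Here $N_m$ is the least number of copies of $G$ in a Lie bracket of $F$ and $G$ whose phase response has a nonzero harmonic divisible by $m$. If there is no such bracket, the width is zero for every waveform. The planar oscillators that miss a tongue form four explicit families in phase-isostable coordinates, none of which allows additive forcing. Thus generic additive forcing opens every tongue of every such planar oscillator, a statement that fails for $C^\infty$ fields and in dimension three. The nonradial isochron clock has $N_m=m$. For two reciprocally coupled oscillators with nonzero phase responses and generic analytic outputs, every tongue opens at order $\varepsilon$ or $\varepsilon^2$, apart from one explicit degenerate case.

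## 1 Introduction

Neurons, cardiac pacemakers, and electronic frequency dividers often complete $n$ cycles during $m$ cycles of a periodic drive. For weak inputs, such locking is explained by averaging the input against the phase response curve [1]. To first order, some waveform produces $n{:}m$ locking exactly when that curve has a nonzero harmonic divisible by $m$ [2].

Park [3] studies $n{:}m$ locking beyond first order using phase-isostable coordinates. One example there, the nonradial isochron clock, has a sinusoidal phase response. It is tested only at ratios $n{:}1$, on the grounds that orthogonality cancels the interaction functions and leaves no locking at a ratio such as $1{:}2$ [3, Section 4.1.1]. This raises a question about the unreduced equations. *Which oscillators are truly unable to lock at a given ratio, whatever the waveform?*

Such oscillators exist in one dimension. The equation $\dot x=\sin x+A+Bf(t)$ locks only at integer rotation numbers [4]. Glutsyuk and Rybnikov [5], in the work closest to ours, proved that if the sine is replaced by any analytic function other than a constant plus a single harmonic, then some $f$ produces locking at every rational rotation number. Their theorem concerns flows on a circle, which have no amplitude variables.

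Other studies address the widths of locking regions. Arnold and Galkin bounded them for trigonometric polynomial perturbations on circles and tori [6, 7]. Bartuccelli et al. [8] derived convergent series for the widths in a forced Liénard equation and evaluated leading coefficients numerically. For the clock, higher harmonics appear in numerically computed coupling functions [9], and Pyragas and Novičenko [10] obtained locking through a second harmonic under modulated high-frequency forcing. We know of no earlier criterion that decides, for a general analytic limit cycle, whether a given tongue ever opens and at what order.

We give such a criterion and use it to classify all planar exceptions. Section 2 fixes notation and defines the tongues, and Section 3 derives the criterion. Section 4 applies it to planar oscillators, additive forcing, and the clock, and then treats reciprocal coupling. Section 5 discusses limitations and uses. Longer proofs are in the appendices.

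## 2 Background

### 2.1 Phase Reduction

We study the forced oscillator

$$
\frac1\omega X'=F(X)+\varepsilon p(s)G(X),\qquad X\in\mathbb R^d, \tag{1}
$$

where $'=d/ds$, the waveform $p\in L^1(\mathbb R/2\pi\mathbb Z)$ is real, and $\omega$ is the ratio of the natural frequency to the forcing frequency.

**Assumption 1.** The field $F$ has a limit cycle $\Gamma$ of minimal period $2\pi$, whose nontrivial Floquet multipliers $\lambda_1,\dots,\lambda_{d-1}$ lie in the open unit disc. Both $F$ and $G$ are real-analytic near $\Gamma$.

This assumption holds throughout. Write $e^V$ for the time-one flow of a field $V$, and set

$$
\Phi_t=e^{tF},\qquad \Phi_t^*V=(D\Phi_t)^{-1}V\circ\Phi_t,\qquad [U,V]=\operatorname{ad}_UV=DV\,U-DU\,V.
$$

Then $\frac{d}{dt}\Phi_t^*V=\Phi_t^*[F,V]$.

The asymptotic phase satisfies $\theta\circ\Phi_t=\theta+t$ and $\theta(\Gamma(t))=t$. It is analytic, because the isochrons are the images under the flow of one analytic stable manifold. With $Z=\nabla\theta|_\Gamma$, the *phase response* of a field $V$ is

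$$
z_V(\theta)=Z(\theta)\cdot V(\Gamma(\theta)).
$$

We call $k$ a *harmonic* of $z$ if the Fourier coefficient $\hat z(k)$ is nonzero. The projection onto harmonics divisible by $m$ is

$$
\Pi_mz(\theta)=\frac1m\sum_{j=0}^{m-1}z(\theta+2\pi j/m).
$$

### 2.2 Isostable Coordinate

When $d=2$, analytic linearization of the return map on an isochron gives an isostable coordinate $\psi$ [11, 12]. The pair $(\theta,\psi)$ is an analytic coordinate system near $\Gamma=\{\psi=0\}$, in which

$$
F=\partial_\theta+\kappa\psi\,\partial_\psi,\qquad G=f(\theta,\psi)\,\partial_\theta+g(\theta,\psi)\,\partial_\psi,\qquad \kappa<0. \tag{2}
$$

In the notation of [3], $f=\mathcal Z\cdot G$ and $g=\mathcal I\cdot G$.

### 2.3 Phase-Locked States

Let $n,m$ be coprime positive integers and put $\omega_0=n/m$. A solution near $\Gamma$ is *$n{:}m$ locked* if it has period $2\pi m$ and its phase advances by $2\pi n$ in that time. The following reduction is of a standard type (compare [8]). Appendix A proves it with a threshold that is uniform in $n$ and $m$.

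**Lemma 1.** Let $J\subset(0,\infty)$ be a compact interval. There is $\eta>0$ with the following property. If $n/m\in J$, $\|\varepsilon p\|_{L^1}<\eta$, and $\phi\in\mathbb R$, then exactly one value

$$
\omega=\Omega_{n,m}(\phi,\varepsilon p)
$$

in a fixed neighborhood of $J$ admits an $n{:}m$ locked solution with initial phase $\phi$. The function $\Omega_{n,m}$ is analytic. The solution is exponentially stable wherever $\partial_\phi\Omega_{n,m}>0$.

The cross-section of the Arnold tongue is therefore an interval of width

$$
\Delta_{n,m}(\varepsilon)=\max_\phi\Omega_{n,m}-\min_\phi\Omega_{n,m}.
$$

Expand

$$
\Omega_{n,m}(\phi,\varepsilon p)=\omega_0+\sum_{j\ge1}\varepsilon^jh_j(\phi;p),
$$

where $h_j$ is a continuous homogeneous polynomial of degree $j$ in $p$. There are two possibilities.

- Some $h_j$ depends on $\phi$, and $h_N$ is the first to do so. Then $\Delta_{n,m}=c|\varepsilon|^N+O(|\varepsilon|^{N+1})$ with $c>0$, and the zeros of $\Delta_{n,m}$ are isolated. We call the tongue *open, of order $N$*.
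- No $h_j$ depends on $\phi$. By analytic continuation, $\Delta_{n,m}=0$ whenever $\|\varepsilon p\|_{L^1}<\eta$. We call the tongue *closed*, or of order $\infty$.

Fix any Banach space of waveforms that embeds continuously in $L^1$ and contains the trigonometric polynomials, for example $C^r$. A property is *generic* if it holds on a countable intersection of open dense subsets.

## 3 Derivation

### 3.1 Phase Responses of Lie Brackets

Consider the iterated Lie brackets of $F$ and $G$, including $F$ and $G$ themselves. Let $S_j\subset\mathbb Z$ be the set of all harmonics of the phase responses of brackets that contain $G$ at most $j$ times. Define

$$
S=\bigcup_jS_j,\qquad N_m=\min\{j:\ S_j\text{ contains a nonzero multiple of }m\},
$$

with $\min\emptyset=\infty$. Each $S_j$ is symmetric and contains $0$. First-order averaging detects only $S_1$.

Give the space of analytic vector field germs along $\Gamma$ the seminorms $\max_\Gamma|\partial^\alpha V|$. Let $\mathfrak g_j$ be the closed span of the brackets containing $G$ at most $j$ times. All curves of fields below are piecewise continuous and extend holomorphically to a common neighborhood of $\Gamma$. The integral of such a curve in $\mathfrak g_j$ is a limit of Riemann sums, so it lies in $\mathfrak g_j$.

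The map $V\mapsto z_V\partial_\theta$ does not preserve brackets, since $V$ may push solutions off the cycle. The next lemma removes the transverse part of $V$ without leaving $\mathfrak g_j$.

**Lemma 2.**

1. We have $[\mathfrak g_j,\mathfrak g_{j'}]\subset\mathfrak g_{j+j'}$ and $\Phi_t^*\mathfrak g_j=\mathfrak g_j$. If $V\in\mathfrak g_j$, the harmonics of $z_V$ lie in $S_j$.
2. Let $A=\Phi_{2\pi n/m}^*$. There is a real polynomial $q$ with $q(1)=1$ such that, for every $V$,
$$
q(A)V=(\Pi_mz_V)\,F\quad\text{on }\Gamma.
$$

*Proof.* The claims about brackets and harmonics follow by continuity. Let $V\in\mathfrak g_j$, and let $\ell$ be a continuous linear functional annihilating $\mathfrak g_j$. The analytic function $t\mapsto\ell(\Phi_t^*V)$ has derivatives $\ell(\operatorname{ad}_F^bV)=0$ at $t=0$, so it vanishes. The Hahn–Banach theorem gives $\Phi_t^*V\in\mathfrak g_j$.

At a point of $\Gamma$, the operator $A^m$ acts on the value of a field by $(D\Phi_{2\pi n})^{-1}$. This matrix fixes $F$ and has eigenvalues $\lambda_j^{-n}$ on the tangent space of the isochron. Set

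$$
\chi(y)=\prod_{j=1}^{d-1}\frac{y-\lambda_j^{-n}}{1-\lambda_j^{-n}},\qquad q(y)=\chi(y^m)\,\frac{1+y+\dots+y^{m-1}}m.
$$

By the Cayley–Hamilton theorem, $\chi(A^m)V=z_VF$ on $\Gamma$. The claim follows because $z_{AV}(\theta)=z_V(\theta+2\pi n/m)$ and $\gcd(n,m)=1$. $\square$

**Lemma 3.** If $k\in S_j$, $l\in S_{j'}$, and $k\ne l$, then $k+l\in S_{j+j'}$. Consequently $S$ is $\{0\}$, $\{0,\pm k\}$, or $k\mathbb Z$ for some $k\ge1$.

*Proof.* Choose $V\in\mathfrak g_j$ with $\hat z_V(k)\ne0$. By Lemma 2 with $n=m=1$, we may take $V$ tangent to $\Gamma$. The field $\int_0^{2\pi}e^{-ikt}\Phi_t^*V\,dt$ lies in the complexification of $\mathfrak g_j$ and restricts on $\Gamma$ to a nonzero multiple of $e^{ik\theta}\partial_\theta$. Do the same for $l$. Brackets of tangent fields can be computed on $\Gamma$, and

$$
[e^{ik\theta}\partial_\theta,e^{il\theta}\partial_\theta]=i(l-k)e^{i(k+l)\theta}\partial_\theta.
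$$

This proves the addition rule.

The rest is the argument of [5, Theorem 2.3]. Let $k$ be the least positive element of $S$, if there is one, and suppose that $S$ contains $l>k$. Subtracting $k$ repeatedly shows that $k$ divides $l$ and that $2k\in S$. Adding $k$ repeatedly then gives $S=k\mathbb Z$. $\square$

### 3.2 The Order of a Tongue

**Theorem 1.** Under Assumption 1, the $n{:}m$ tongue of (1) has order at least $N_m$ for every waveform. In particular, it is closed for every waveform if $N_m=\infty$. For a generic waveform, it has order exactly $N_m$ for all coprime $n,m$ simultaneously.

The proof, given in Appendix B, has three steps.

1. Changes of variables generated inside the spaces $\mathfrak g_j$ reduce the motion on $\Gamma$ to a rigid rotation at every order below $N_m$.
2. Piecewise constant inputs, continued analytically to negative durations, isolate individual brackets. Hence $h_{N_m}$ depends on $\phi$ for some waveform.
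3. Polynomial dependence on the waveform gives genericity.

Lemma 3 now determines all possible sets of locking ratios.

**Corollary 1.** Exactly one of the following holds.

1. $S=\{0\}$, and every tongue is closed for every waveform.
2. $S=\{0,\pm k\}$ with $k\ge1$, and some waveform opens the $n{:}m$ tongue if and only if $m$ divides $k$.
3. $S=k\mathbb Z$ with $k\ge1$, and a generic waveform opens every tongue. Moreover, $N_m\le Cm$ for some constant $C$.

For the last bound, choose $C$ with $k,2k\in S_C$. The addition rule gives $mk\in S_{Cm}$.

**Remark 1.** The generic order does not depend on $n$. In case 3, for a generic waveform and all but countably many $\varepsilon$ with $\|\varepsilon p\|_{L^1}<\eta$, all tongues with $n/m\in J$ have positive width at the same amplitude. $\blacksquare$

## 4 Results

We first classify the forced planar oscillators that miss a tongue, and apply the criterion to additive forcing and to the clock (Section 4.1). We then consider reciprocal coupling (Section 4.2).

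### 4.1 Forcing

#### 4.1.1 Planar Oscillators

Let $\mathcal T_k=\operatorname{span}\{1,\cos k\theta,\sin k\theta\}$.

**Theorem 2.** Let $d=2$ and use the coordinates (2). Some tongue is closed for every waveform if and only if, for some $k\ge1$, one of the following holds.

**(a) Tangent input.** We have $g(\cdot,0)=0$ and $f(\cdot,0)\in\mathcal T_k$.

**(b) Isochron-preserving input.** The function $f$ is independent of $\psi$ and lies in $\mathcal T_k$.

**(c) Filtered input.** The function $g$ is independent of $\theta$, and $f(\cdot,\psi)\in\mathcal T_k$ for all small $\psi$.

**(d) Projective input.** We have $k=2l$, and $G$ is a real linear combination of $\partial_\theta$, $\psi\partial_\psi$, and the real and imaginary parts of

$$
e^{il\theta}\partial_\psi,\qquad e^{2il\theta}(\partial_\theta+il\psi\partial_\psi),\qquad \psi e^{il\theta}(\partial_\theta+il\psi\partial_\psi).
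$$

In each case, all tongues with $m\nmid k$ are closed for every waveform.

The proof is in Appendix C. In families (a)–(c), the phase on the attractor obeys a forced equation with a single harmonic, as in [4]. Family (d) is a different mechanism, in which phase and amplitude can drive each other. It consists of the fields induced by linear flows of $\mathbb C\times\mathbb R$ on the rays through the points $(e^{il\theta},\psi)$.

#### 4.1.2 Additive Forcing

**Theorem 3.** Let $d=2$, let Assumption 1 hold, and let $G$ be a nonzero constant vector. Then a generic waveform opens every $n{:}m$ tongue, with order at most $Cm$ for a constant $C=C(F,G)$.

*Proof.* Choose linear coordinates with $G=\partial_x$. By Theorem 2 and Corollary 1, it suffices to exclude the four families.

Since $\Gamma$ is not horizontal, $g(\cdot,0)\not\equiv0$. At a highest and a lowest point of $\Gamma$ we have $g=0$ and $G=fF$. A simple closed curve is traversed in opposite horizontal directions at these two points, so $f$ has opposite signs there.

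These facts exclude (a) and (c), where $g(\cdot,0)$ is constant. In (d), the zeros of $g(\cdot,0)$ differ by multiples of $\pi/l$, which is a period of $f(\cdot,0)$. This excludes (d).

Suppose that (b) holds, so that $\partial_x\theta=f(\theta)$ near $\Gamma$. Let $E_t$ be the flow of $f(\theta)\partial_\theta$ on the circle, and set

$$
\Theta(x,y)=E_{-x}(\theta(x,y)).
$$

This circle-valued function is analytic and satisfies $\partial_x\Theta=0$. It is homotopic to $\theta$, so it has degree one on $\Gamma$.

Cover $\Gamma$ by a finite chain of small discs, with consecutive discs overlapping. On each disc, $\Theta$ is an analytic function of $y$ defined on an interval. Two analytic functions on intervals that agree on an open set agree on the whole intersection, because that intersection is connected. By induction along the chain, the local functions join into one analytic function on an interval. Thus $\Theta|_\Gamma$ factors through an interval and has degree zero, a contradiction. $\square$

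The last step is modeled on Haefliger's obstruction to analytic foliations [13]. Theorem 3 covers every exponentially stable cycle of the Van der Pol, FitzHugh–Nagumo, and Morris–Lecar models under current injection, with no exceptional parameter values.

**Remark 2.** None of additivity, analyticity, and planarity can be dropped. Let $(R,\vartheta)$ be polar coordinates.

- *Additivity.* Take $\dot R=R(1-R^2)$, $\dot\vartheta=1$, and $G=R\,\partial_x$. Then $\theta=\vartheta$ and $f=-\sin\theta$. This is family (b), and only $n{:}1$ tongues can open.
- *Analyticity.* Let $\tilde R$ be smooth and positive, and equal to $R$ for $R\ge1/2$. The $C^\infty$ diffeomorphism $(x,y)\mapsto\bigl(\int_0^x\tilde R(x',y)^{-1}dx',\,y\bigr)$ makes the preceding forcing additive near $\Gamma$ and preserves the tongues.
- *Planarity.* Take $G=\partial_v$ and the polynomial field
$$
\dot x=x(1-R^2)-y(1+vx),\qquad \dot y=y(1-R^2)+x(1+vx),\qquad \dot v=-v.
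$$
Both fields are tangent to the cylinder $R=1$. There, every bracket has the form $a(\vartheta,v)\partial_\vartheta+b(v)\partial_v$ with $a(\cdot,v)\in\mathcal T_1$. On $\Gamma$ we have $d\theta=d\vartheta+\frac12(\cos\vartheta-\sin\vartheta)\,dv$, so $S=\{0,\pm1\}$. $\blacksquare$

#### 4.1.3 Nonradial Isochron Clock

The forced clock of [3] is given by

$$
\dot R=\sigma R(1-R^2),\qquad \dot\vartheta=1+\rho(R^2-1),\qquad G=\partial_x.
$$

Its phase is $\theta=\vartheta+\gamma\log R$, where $\gamma=\rho/\sigma$.

**Theorem 4.** For all $\sigma>0$, $\rho\in\mathbb R$, and $m\ge1$, the clock has $N_m=m$. For odd $n$ and any smooth waveform,

$$
\Delta_{n,2}(\varepsilon)=n\,\frac{\sigma^2+\rho^2}{\sigma}\left|\sum_{l\in\mathbb Z}\frac{\hat p(l)\,\hat p(-n-l)}{4\sigma^2+(1+2l/n)^2}\right|\varepsilon^2+O(|\varepsilon|^3). \tag{3}
$$

*Proof.* The field $F$ is invariant under rotations, and $G$ is a sum of two complex fields of rotational weights $\pm1$. Weights add under brackets and rotations shift $\theta$. Hence $S_j\subset[-j,j]$, which gives $N_m\ge m$.

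Direct calculation, using $[G,[G,F]]=\partial_x^2F$, gives

$$
z_G=\gamma\cos\theta-\sin\theta,\qquad z_{[G,[G,F]]}=2\sigma(1+\gamma^2)\sin2\theta.
$$

Thus $1\in S_1$ and $2\in S_2$. Lemma 3 gives $m\in S_m$ by induction. Formula (3) is derived in Appendix D.1. $\square$

The response $z_{[G,[G,F]]}$ is the effective phase response curve of [10], where it is computed for $\sigma=1$ and $\rho=0$.

**Remark 3.** The input in [3] is $-\varepsilon p+O(\varepsilon^2)$ with $p(s)=(e^{\cos s}/2.7)^3$. The $O(\varepsilon^2)$ term affects only the remainder in (3), because $h_1=0$ for every waveform when $m=2$. All coefficients $\hat p(l)=I_l(3)/2.7^3$ are positive, where $I_l$ is the modified Bessel function. Hence that system has every $n{:}2$ tongue. For its parameters $\sigma=0.08$ and $\rho=0.12$, the leading term of $\Delta_{1,2}$ is about $0.027\,\varepsilon^2$. The cancellation at $1{:}2$ noted in [3] therefore holds only to first order. $\blacksquare$

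### 4.2 Coupling

Consider two oscillators, each satisfying Assumption 1, with coupling of the product form used for the synapses in [3]:

$$
\frac1\omega X'=F_X(X)+\varepsilon w_Y(Y)G_X(X),\qquad Y'=F_Y(Y)+\varepsilon w_X(X)G_Y(Y). \tag{4}
$$

Let $z_X,z_Y$ be the phase responses of $G_X,G_Y$. The scalar *outputs* $w_X,w_Y$ range over the Banach spaces of bounded holomorphic functions on small complex neighborhoods of the cycles that are real at real points.

At $\varepsilon=0$, the return map to $\theta_Y=0$ has the normally attracting invariant circle $\Gamma_X\times\{\Gamma_Y(0)\}$, on which it rotates by $2\pi\omega$. The proof of Lemma 1 applies to this map, so tongues and their orders are defined as before.

**Theorem 5.** Suppose that $z_X\not\equiv0$ and $z_Y\not\equiv0$. If $G_P$ is a constant multiple of $F_P$ along $\Gamma_P$ for both $P=X,Y$, then every tongue of (4) is closed for all outputs. Otherwise, for a generic pair of outputs, every $n{:}m$ tongue is open, of order $1$ or $2$.

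The proof is in Appendix D.2. For example, the $1{:}7$ tongue of a forced clock has width $O(\varepsilon^7)$ for every waveform. For two clocks coupled reciprocally through generic outputs, its width is at least $c\varepsilon^2$ for small $\varepsilon$.

## 5 Discussion

The ratios at which a weakly forced analytic oscillator can lock are determined by the phase responses of the whole Lie algebra generated by $F$ and $G$. A harmonic missing from the ordinary phase response curve can delay a tongue to higher order. For additive forcing in the plane, it never removes the tongue for all waveforms.

### 5.1 Limitations

All results concern weak inputs. For a prescribed waveform, such as a pure sinusoid, Theorem 1 gives only a lower bound on the order. Likewise, Theorem 5 does not determine the order for a prescribed synapse. Outside (3), we do not estimate the leading constants, which may be very small. The explicit classification is restricted to the plane.

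### 5.2 Utility of the Criterion

Two different positive harmonics, found in any brackets, certify that all tongues can be opened. This test needs only the ordinary adjoint solution $Z$ and derivatives of the vector fields. A tongue of positive width contains exponentially stable locked states by Lemma 1, and each such state survives sufficiently small heterogeneity.

The classification also shows when a reduced model loses tongues. Replacing $f(\theta,\psi)$ by $f(\theta,0)$ places the clock in family (b) with $k=1$. No order of averaging can then recover a tongue with $m\ge2$. The isostable corrections to the phase response, which are retained in [3], are what make these tongues exist.

## Appendix A. The Locking Function

We prove Lemma 1. Put $u=\varepsilon p$, and let $\omega$ range over a slightly larger compact interval $J'\subset(0,\infty)$. The stroboscopic map $P$ is analytic in $(X,\omega,u)$. As $\|u\|_{L^1}\to0$, it tends to $\Phi_{2\pi\omega}$ together with its derivatives in $(X,\omega)$.

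We use the persistence theorem [14]. A compact normally attracting invariant manifold survives a $C^1$-small perturbation as a unique $C^1$-close normally attracting invariant manifold. It attracts a fixed neighborhood and depends in a $C^1$ way on parameters.

Thus $P$ has an invariant circle $c(\phi,\omega)$, parametrized so that $\theta(c)=\phi$, which contains all nearby periodic points. The induced map has a lift $H_\omega(\phi)$ that is $C^1$-close to $\phi+2\pi\omega$ in both variables. For small $\eta$, both partial derivatives of $H$ are positive, so $\partial_\omega H^m_\omega>0$ for all $m$. The same closeness shows that $H^m_\omega(\phi)-\phi-2\pi n$ changes sign on $J'$ whenever $n/m\in J$. Its unique zero is $\Omega_{n,m}$.

For analyticity, apply the implicit function theorem to

$$
P^m(X)=X,\qquad \theta(X)=\phi, \tag{5}
$$

with unknowns $(X,\omega)$. Suppose that $(\xi,\nu)$ lies in the kernel of the linearization. Differentiating $P^m(c(\phi,\omega))=c(H^m_\omega(\phi),\omega)$ in $\omega$ turns the first kernel equation into

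$$
(DP^m-I)(\xi-\nu c_\omega)+\nu\,(\partial_\omega H^m_\omega)\,c_\phi=0.
$$

Normal contraction forces $\xi-\nu c_\omega$ to be tangent to the circle. It is also annihilated by $d\theta$, so it vanishes. Then $\nu=0$ and $\xi=0$, and (5) is nondegenerate.

Finally, differentiating the locking condition in $\phi$ shows that the tangential multiplier is

$$
\partial_\phi H^m_\omega=1-(\partial_\phi\Omega_{n,m})\,\partial_\omega H^m_\omega.
$$

It lies in $(0,1)$ when $\partial_\phi\Omega_{n,m}>0$. $\square$

## Appendix B. Proof of Theorem 1

**Step 1: If $K<N_m$, then $h_1,\dots,h_K$ are independent of $\phi$.**

We use averaging by Lie transforms [15]; see [16] for related normal forms in phase reduction. The point here is to keep each transformation inside the spaces $\mathfrak g_j$.

By density we may take $p$ continuous. Put $t=\omega_0s$, $T=2\pi\omega_0$, and $\omega=\omega_0(1+\delta)$. Equation (1) becomes

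$$
\dot X=(1+\delta)\bigl(F+\varepsilon p(t/\omega_0)G\bigr).
$$

Its Taylor expansion in $\mu=(\varepsilon,\delta)$ has the form

$$
V=F+\sum_{j\ge1}V_j(t), \tag{6}
$$

where $V_j$ is homogeneous of degree $j$ in $\mu$, with coefficients that are $T$-periodic piecewise continuous curves in $\mathfrak g_j$.

Fix $j\le K$. Let $W(t)$ be of the same type as $V_j$, and also continuous and piecewise $C^1$. The substitution $X=e^{W(t)}(\tilde X)$ replaces $V$ by

$$
(e^W)^*V-\int_0^1(e^{\tau W})^*\dot W\,d\tau.
$$

Its Taylor coefficients are obtained by iterated brackets, so Lemma 2 shows that the form (6) is preserved. Terms of degree below $j$ are unchanged, and $V_j$ becomes

$$
U_j=V_j-\dot W-[F,W]. \tag{7}
$$

Take $A=\Phi_T^*$ and $q$ from Lemma 2, and write $1-q(y)=(y-1)r(y)$. On $[0,T]$ define

$$
\bar V=\int_0^T\Phi_t^*V_j(t)\,dt,\qquad U_j(t)=\frac1T\,\Phi_{-t}^*\,q(A)\bar V,
$$

$$
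\Phi_t^*W(t)=r(A)\bar V+\int_0^t\Phi_\tau^*\bigl(V_j(\tau)-U_j(\tau)\bigr)\,d\tau.
$$

These curves have coefficients in $\mathfrak g_j$ and satisfy (7). Moreover,

$$
AW(T)=r(A)\bar V+(1-q(A))\bar V=AW(0).
$$

Hence $W$ extends to a continuous periodic curve. The periodic extension of $U_j$ may have jumps, which (6) allows.

Since $j<N_m$, the function $\Pi_mz_{\bar V}$ is constant. By Lemma 2, $U_j(t)=c_j(\mu)F$ on $\Gamma$ for a scalar polynomial $c_j$.

Perform this construction for $j=1,\dots,K$. The resulting field, truncated at degree $K$, equals $(1+c(\mu))F$ on $\Gamma$, where $c=\sum_jc_j$ and $\partial_\delta c(0)=1$. Let $\delta_*(\varepsilon)$ solve $c(\varepsilon,\delta_*)=0$. For this detuning, every curve $\Gamma(\phi'+t)$ is an $mT$-periodic solution of the truncated equation.

Return to the original variables, choosing $\phi'$ so that the initial phase is $\phi$. This solves (5) with error $O(\varepsilon^{K+1})$. Since (5) is nondegenerate,

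$$
\Omega_{n,m}(\phi,\varepsilon p)=\omega_0(1+\delta_*(\varepsilon))+O(\varepsilon^{K+1}).
$$

The main term does not depend on $\phi$, which proves Step 1.

**Step 2: If $h_1,\dots,h_N$ are independent of $\phi$ for every waveform, then $N_m>N$.**

The continuation to negative durations used here is adapted from [5, Lemma 2.8]. For $a,\tau\in\mathbb R^M$ with $\sum_b\tau_b=2\pi$, consider

$$
Q=e^{\omega\tau_M(F+\varepsilon a_MG)}\circ\dots\circ e^{\omega\tau_1(F+\varepsilon a_1G)}. \tag{8}
$$

At $\varepsilon=0$ this map is $\Phi_{2\pi\omega}$, whatever the signs of the $\tau_b$. We can therefore solve (5), with $Q$ in place of $P$, near $(\Gamma(\phi),\omega_0)$. The Taylor coefficients of $\omega$ in $\varepsilon$ are analytic in $(\phi,a,\tau)$ on the whole connected parameter set.

When all $\tau_b>0$, the map $Q$ is the stroboscopic map of a step waveform. The first $N$ coefficients are then independent of $\phi$ by hypothesis. By analytic continuation, this remains true for all $\tau$.

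Fix $j\le N$ and real numbers $t_1,\dots,t_j$. Variation of constants gives

$$
Q_b:=e^{-\omega t_bF}\circ e^{\omega t_b(F+\varepsilon G)}=\mathrm{id}+\varepsilon B_b+O(\varepsilon^2),\qquad B_b=\int_0^{\omega t_b}\Phi_t^*G\,dt.
$$

The nested group commutator $\mathcal C$ of $Q_1,\dots,Q_j$ satisfies

$$
\mathcal C=\mathrm{id}\pm\varepsilon^jB+O(\varepsilon^{j+1}),\qquad B=[B_1,[B_2,\dots,B_j]\cdots].
$$

For $j=1$ this means $\mathcal C=Q_1$ and $B=B_1$. The durations in $\mathcal C$ sum to zero, so $Q=\Phi_{2\pi\omega}\circ\mathcal C$ has the form (8). It satisfies

$$
\theta(Q(X))=\theta(X)+2\pi\omega\pm\varepsilon^j\nabla\theta\cdot B(X)+O(\varepsilon^{j+1}).
$$

The $m$ points of the periodic orbit lie within $O(\varepsilon)$ of the points $\Gamma(\phi+2\pi bn/m)$, and $\omega=\omega_0+O(\varepsilon)$. Summing over the orbit gives

$$
\omega=\omega_0\mp\frac{\varepsilon^j}{2\pi}\,\Pi_mz_B(\phi)+O(\varepsilon^{j+1}),
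$$

with $B$ evaluated at $\omega_0$. Hence $\Pi_mz_B$ is constant for all $t_1,\dots,t_j$.

Differentiating in these variables at zero gives the same conclusion for every field

$$
[\operatorname{ad}_F^{b_1}G,[\operatorname{ad}_F^{b_2}G,\dots,\operatorname{ad}_F^{b_j}G]\cdots],\qquad j\le N,\quad b_1,\dots,b_j\ge0.
$$

By the Jacobi identity, these fields and $F$ span all brackets containing $G$ at most $N$ times. Thus $N_m>N$.

**Step 3: Genericity.**

Suppose that $N_m<\infty$. By Steps 1 and 2, there are $\phi_1,\phi_2$ such that

$$
p\mapsto h_{N_m}(\phi_1;p)-h_{N_m}(\phi_2;p)
$$

is a nonzero continuous polynomial on $L^1$. It remains nonzero on our waveform space, which is dense in $L^1$. It is therefore nonzero on an open dense subset of that space. Intersecting these subsets over all $n,m$ completes the proof. $\square$

## Appendix C. Planar Classification

We prove Theorem 2.

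**Sufficiency.** Each family is a Lie algebra containing $F$. For (a)–(c), this follows because $\mathcal T_k\partial_\theta$ is closed under brackets. For (d), it follows from the description by linear flows. In each family all phase responses lie in $\mathcal T_k$. Hence $S\subset\{0,\pm k\}$, and Theorem 1 applies.

**Necessity.** By Corollary 1, $S\subset\{0,\pm k\}$ for some $k\ge1$. Let $\mathfrak g$ be the complexified closure of $\bigcup_j\mathfrak g_j$. It is a Lie algebra, invariant under $\Phi_t^*$ and complex conjugation, and all harmonics of its phase responses lie in $S$.

**Step 1: Decompose by weight.** Every field has a Fourier–Taylor expansion with terms

$$
V=e^{ia\theta}\psi^j(\alpha\,\partial_\theta+\beta\,\psi\partial_\psi),\qquad a\in\mathbb Z,\quad j\ge-1, \tag{9}
$$

where $\alpha=0$ if $j=-1$. We call $(a,j)$ the weight, and note that $\Phi_t^*V=e^{(ia+j\kappa)t}V$.

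Each term of an element of $\mathfrak g$ again lies in $\mathfrak g$. Indeed, the numbers $e^{2\pi j\kappa}$ are distinct. Interpolation polynomials in $\Phi_{2\pi}^*$ therefore isolate the part with a given $j$, up to an error vanishing to arbitrarily high order on $\Gamma$. That part lies in $\mathfrak g$ by closedness. Integrating its pullbacks against $e^{-(ia+j\kappa)t}$ over $[0,2\pi]$ then isolates $a$.

**Step 2: Lower the power of $\psi$.** Put $D_l=e^{il\theta}\partial_\psi$ and $L=\{l:D_l\in\mathfrak g\}$, so that $L=-L$. For $V$ as in (9) with $j\ge0$, the bracket $[D_l,V]$ has weight $(a+l,j-1)$. Its coefficients satisfy

$$
\alpha'=j\alpha,\qquad \beta'-il\alpha'=(j+1)(\beta-il\alpha).
$$

Applying $\operatorname{ad}_{D_l}$ either $j$ or $j+1$ times shows that, for $V\in\mathfrak g$ and $l\in L$,

$$
\alpha\ne0\ \Longrightarrow\ a+jl\in S, \tag{10}
$$

$$
\beta\ne il\alpha\ \Longrightarrow\ a+(j+1)l\in L. \tag{11}
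$$

**Step 3: Enumerate the cases.** If $L=\emptyset$, then $G$ has no term with $j=-1$, and (a) holds. If $L=\{0\}$, then (10) and (11), applied to the terms of $G$, give (c). If $f$ is independent of $\psi$, then (b) holds.

In the remaining case, $L$ has a nonzero element and $G$ has a term with $j\ge1$ and $\alpha\ne0$. By (10), $L$ is finite. Let $l=\max L>0$. Lowering that term shows that $\mathfrak g$ contains a nonzero term with $j=1$.

Take any nonzero term $V\in\mathfrak g$ with $j\ge0$ and $(a,j)\ne(0,0)$. After conjugation we may assume $a\ge0$. Since $a+(j+1)l>l$, rule (11) gives $\beta=il\alpha$, and hence $\alpha\ne0$. Rule (11) with $-l$ then gives $a\ge jl$. Rule (10) with $\pm l$ gives

$$
a+jl=k,\qquad a-jl\in\{0,k\}.
$$

If $j\ge1$, it follows that $a=jl$ and $k=2jl$. A term with $j=1$ exists, so $k=2l$. The only possible weights of $V$ are therefore $(2l,0)$ and $(l,1)$, and the latter occurs.

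Finally, (10) at weight $(l,1)$ gives $l+L\subset\{0,\pm2l\}$. Since $L\subset[-l,l]$, we obtain $L=\{\pm l\}$. Every term of $G$ is thus one of those listed in (d). $\square$

## Appendix D. Second-Order Calculations

Let $\langle\cdot\rangle$ denote the mean over $0\le s\le2\pi m$, and put $\theta_0=\phi+\omega_0s$. Every locked solution satisfies $\langle d\theta/ds\rangle=\omega_0$.

### D.1 Nonradial Isochron Clock

Here $\omega_0=n/2$. With $v=\log R$ and $z=\gamma\cos\theta-\sin\theta$, the equations are

$$
\begin{aligned}
\theta'/\omega&=1+\varepsilon p\,\bigl[z(\theta)+(1+\gamma^2)v\sin\theta+O(v^2)\bigr],\\
v'/\omega&=-2\sigma v+\varepsilon p\cos\theta+O(v^2+|\varepsilon v|).
\end{aligned}
$$

Write $\theta=\theta_0+\varepsilon\theta_1+\cdots$ and $v=\varepsilon v_1+\cdots$. Since $\omega_0\notin\mathbb Z$, we have $h_1=-\omega_0\langle pz(\theta_0)\rangle=0$. Then

$$
\theta_1'=\omega_0pz(\theta_0),\qquad v_1=\operatorname{Re}\sum_l\frac{\hat p(l)e^{i(ls+\theta_0)}}{2\sigma+i(1+2l/n)},
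$$

$$
h_2=-\omega_0\bigl\langle p\,z_\theta(\theta_0)\,\theta_1+(1+\gamma^2)\,p\,v_1\sin\theta_0\bigr\rangle.
$$

The integration constant in $\theta_1$ does not contribute, because $\langle pz_\theta(\theta_0)\rangle=0$. The first term of $h_2$ therefore has only the harmonics $0,\pm2$ in $\phi$. Its $e^{2i\phi}$ coefficient is a multiple of $\langle E'E\rangle=0$, where $E$ is a periodic antiderivative of $pe^{i\omega_0s}$. So this term is constant. For the second term,

$$
\langle p\,v_1\sin\theta_0\rangle=\text{const}+\frac12\operatorname{Im}\left(e^{2i\phi}\sum_l\frac{\hat p(l)\hat p(-n-l)}{2\sigma+i(1+2l/n)}\right).
$$

The substitution $l\mapsto-n-l$ reverses the sign of $1+2l/n$. The last sum thus equals $2\sigma\Sigma$, where $\Sigma$ is the sum in (3). Hence

$$
h_2=\text{const}-\omega_0\sigma(1+\gamma^2)\operatorname{Im}(e^{2i\phi}\Sigma),
$$

which proves (3). $\square$

### D.2 Coupled Oscillators

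We prove Theorem 5. Replace $\varepsilon w_X$ by $\varepsilon_1a(X)$ and $\varepsilon w_Y$ by $\varepsilon_2b(\theta_Y)$. With $\theta=\theta_X$, and with $s=\theta_Y$ as the independent variable,

$$
\frac{d\theta}{ds}=\omega\,\frac{1+\varepsilon_2\,b(s)\,\nabla\theta_X\cdot G_X}{1+\varepsilon_1\,a(X)\,\nabla\theta_Y\cdot G_Y}. \tag{12}
$$

By the argument of Appendix B, Step 3, the generic statement follows once we find, for each ratio, one pair of outputs giving order at most $2$. It suffices that the coefficient $\Omega_{11}(\phi)$ of $\varepsilon_1\varepsilon_2$ in the locking function be nonconstant. This coefficient is bilinear in $(a,b)$, so we may use complex outputs.

**Case 1: One input field is not tangent to its cycle.** Exchanging the oscillators replaces $\omega$ by $1/\omega$ and preserves the order of the width. We may therefore assume that $G^\perp=G_X-z_XF_X$ is not identically zero on $\Gamma_X$. Take

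$$
a(X)=\zeta(\theta)\cdot(X-\Gamma_X(\theta)),\qquad b=e^{i\beta s},
$$

where the periodic vector $\zeta$ and the integer $\beta$ are chosen below.

Because $a$ vanishes on $\Gamma_X$, the locked solutions at $\varepsilon_2=0$ are the unperturbed ones for every small $\varepsilon_1$. To leading order, $X-\Gamma_X(\theta)=\varepsilon_2\xi$. Here $\xi$ is the periodic solution, tangent to the isochrons, of

$$
\xi'=\omega_0(DF_X\,\xi+bG^\perp).
$$

It equals $e^{i\beta s}\xi_\beta(\theta_0)$, where

$$
\xi_\beta(\theta)=\int_0^\infty e^{-i\beta t/\omega_0}\,(D\Phi_t\,G^\perp)(\Gamma_X(\theta-t))\,dt
$$

and $\Phi_t$ is the flow of $F_X$. The differential equation shows that $\xi_\beta\not\equiv0$. Averaging (12) gives

$$
\Omega_{11}=\omega_0\bigl\langle z_Y(s)\,e^{i\beta s}\,(\zeta\cdot\xi_\beta)(\theta_0)\bigr\rangle.
$$

Choose a harmonic $l$ of $z_Y$ and set $\beta=-n-l$. Take $\zeta$ to be a Fourier mode times a coordinate vector, chosen so that $m$ is a harmonic of $\zeta\cdot\xi_\beta$. The $e^{im\phi}$ coefficient of $\Omega_{11}$ is then

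$$
\omega_0\,\hat z_Y(l)\,\widehat{\zeta\cdot\xi_\beta}(m)\ne0.
$$

**Case 2: Both input fields are tangent.** The torus $\Gamma_X\times\Gamma_Y$ is invariant and carries the locked solutions, so only the restrictions of the outputs to the cycles matter. Equation (12) becomes

$$
\frac{d\theta}{ds}=\omega\,\frac{1+\varepsilon_2\mathcal A}{1+\varepsilon_1\mathcal B},\qquad \mathcal A=z_X(\theta)b(s),\qquad \mathcal B=z_Y(s)a(\theta).
$$

If $z_X$ and $z_Y$ are both constant, the variables separate. The locking condition is

$$
n\int_0^{2\pi}(1+\varepsilon_1z_Ya)\,d\theta=\omega m\int_0^{2\pi}(1+\varepsilon_2z_Xb)\,ds.
$$

It does not involve $\phi$, so every tongue is closed. This is the exceptional case of the theorem.

Otherwise, choose harmonics $k\ge0$ of $z_X$ and $l\ge0$ of $z_Y$, not both zero. The first-order coefficients are $-\omega_0\langle\mathcal A\rangle$ and $\omega_0\langle\mathcal B\rangle$, evaluated along $\theta_0$. If $z_X$ has a nonzero harmonic divisible by $m$, or $z_Y$ has one divisible by $n$, then a sinusoidal output gives order $1$.

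If neither does, fix an integer $j>k$ and take

$$
a=e^{i(jm-k)\theta},\qquad b=e^{-i(jn+l)s}.
$$

Every Fourier mode of $\mathcal A$ and $\mathcal B$ now has zero mean along $\theta_0$. Let $\tilde{\mathcal A},\tilde{\mathcal B}$ be their mean-zero antiderivatives in $s$ along that line. The first-order correction to $\theta$ is $\omega_0(\varepsilon_2\tilde{\mathcal A}-\varepsilon_1\tilde{\mathcal B})$, plus a constant that does not contribute to the next average. Therefore

$$
\Omega_{11}=\omega_0\bigl\langle\mathcal A\mathcal B+\omega_0\mathcal A_\theta\tilde{\mathcal B}+\omega_0\mathcal B_\theta\tilde{\mathcal A}\bigr\rangle.
$$

Only the harmonics $k$ of $z_X$ and $l$ of $z_Y$ contribute to the $e^{ijm\phi}$ coefficient, which equals

$$
\omega_0\,\hat z_X(k)\,\hat z_Y(l)\,\frac{l+k\omega_0}{jn+l-k\omega_0}\ne0.\qquad\square
$$
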